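# Time-parallel preconditioners for weak-constraint 4D-Var with parabolic models and arbitrarily placed observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddle point formulation of weak-constraint 4D-Var lets the model run on all subwindows at once, but the available bounds for its time-parallel preconditioners deteriorate as subwindows are added or observations become denser and more accurate. We construct block diagonal preconditioners without this defect for a class of parabolic problems. The state is a scalar field on a periodic grid of $s$ points in any fixed dimension, and there are $N\le s$ subwindows. The covariances are of Matérn type, with background error at most comparable to accumulated model error. The state is observed directly at arbitrary grid points, with arbitrary variances and spatially correlated errors. The preconditioners are applied in $O(sN\log s)$ operations and $O(\log^2s)$ parallel steps, without calling the model. The first has a parallel set-up of $O(sN^2)$ operations. For dissipative models, or windows of bounded duration, it gives a MINRES iteration bound independent of $s$, $N$ and the observations. The second adds singular vectors of the model, computed beforehand by sequential runs. For sufficiently short subwindows it gives the same bound for unstable models on long windows, with no observability assumption. All results are in exact arithmetic.

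## 1 Introduction

Variational data assimilation estimates the trajectory of a dynamical system from a prior forecast, a model and observations. In weak-constraint 4D-Var the time window is divided into $N$ subwindows, and the states $x_0,\dots,x_N\in\mathbb R^s$ are chosen to minimise
$$
\|x_0-x_b\|^2_{B^{-1}}+\sum_{i=0}^N\|y_i-\mathcal H_i(x_i)\|^2_{R_i^{-1}}+\sum_{i=1}^N\|x_i-\mathcal M_i(x_{i-1})\|^2_{Q_i^{-1}}. \tag{1}
$$
Here $x_b$ is the background state, $y_i$ are the observations, and $\mathcal H_i$, $\mathcal M_i$ are the observation and model operators. The matrices $B$, $R_i$, $Q_i$ are the background, observation and model error covariances.

Fisher and Gürol [9] wrote the linearisation of (1) as a saddle point system, so that all subwindows can be treated concurrently. This is useful only if the preconditioner is also parallel and the iteration count stays small. Proposed preconditioners replace the model by zero or the identity [9, 13], use low-rank approximations [7], or exploit Kronecker structure [19]. Tabeart and Pearson [24] retain the model within groups of $k$ subwindows, and show experimentally that observation error correlations should be retained too. Efficient time-parallel preconditioning is described as an open question in [7]. Recent software [16] still builds on an approximation of the Schur complement by its model term.

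For parabolic models, optimal time-parallel preconditioners for the model term alone are known [18], and space-time preconditioners have been used for assimilation from a fixed observation region [6]. Robustness in the weight of the observations is known for observations distributed over the domain [20]. For limited observations it has been obtained with preconditioners whose blocks still contain the observation term [1]. Parallel Kalman smoothers [21] handle all networks, but use dense $s\times s$ matrices. For purely spatial covariances, near-linear factorisations are proved in [22] with constants that depend on the homogeneity of the points.

In this paper we treat the model and the correlated observations together. Under the assumptions of Section 2.3, Theorem 1 gives time-parallel preconditioners of near-linear application cost whose eigenvalue bounds do not depend on the resolution, the number of subwindows or the observations. For unstable models on long windows this needs a sequential precomputation. Without it, the bound depends on the size of the analysis error. To our knowledge no such result was available even for the heat equation in two space dimensions.

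The construction rests on three ideas.

- The observations are moved from the Schur complement into the second diagonal block, which then approximates the innovation covariance of the whole window.
- That covariance has components that are smooth in space but rough in time, and conversely. We group them in space-time boxes with as many grid points as time steps. A box with $n^2$ unknowns then carries only $O(n)$ coarse functions, in every dimension.
- The groups are eliminated from fine to coarse so that each error amounts to a small change in the variance of one group. Errors therefore do not accumulate.

Section 2 gives the background and the main result, and Section 3 proves eigenvalue bounds. Sections 4 and 5 construct the model block and the observation block. Section 6 counts operations and completes the proof. Section 7 verifies the model assumption for parabolic equations, and Section 8 concludes.

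## 2 Background

### 2.1 Data assimilation

Let $M_i$ and $H_i$ be the linearised model and observation operators. Each inner loop solves a system with the matrix
$$
\mathcal A=\begin{pmatrix}D&0&L\\0&R&H\\L^\top&H^\top&0\end{pmatrix},
$$
where $D=\operatorname{blkdiag}(B,Q_1,\dots,Q_N)$, $R=\operatorname{blkdiag}(R_0,\dots,R_N)$ and $H=\operatorname{blkdiag}(H_0,\dots,H_N)$. The model enters through $(Lx)_0=x_0$ and $(Lx)_i=x_i-M_ix_{i-1}$. We take $D$ and $R$ to be symmetric positive definite. A product with $\mathcal A$ uses each $M_i$ and each $M_i^\top$ once, and these products are independent of each other. We write
$$
\widetilde S=L^\top D^{-1}L,\qquad S=\widetilde S+H^\top R^{-1}H .
$$
Thus $\widetilde S^{-1}$ is the prior covariance of the trajectory and $S^{-1}$ is its analysis error covariance.

### 2.2 Block diagonal preconditioners

As in [13, 24], we use MINRES with a preconditioner $\mathcal P_D=\operatorname{blkdiag}(\widehat D,\widehat R,\widehat S)$. The usual targets for the three blocks are $D$, $R$ and $\widetilde S$. Even when these are used exactly, the extreme eigenvalues of $\mathcal P_D^{-1}\mathcal A$ are
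$$
\tfrac12\Big(1\pm\sqrt{5+4\|R^{-1/2}HL^{-1}D^{1/2}\|^2}\Big),
$$
which are unbounded as the observations improve. Our target for $\widehat R$ will instead be $R+H\widehat S^{-1}H^\top$.

### 2.3 Assumptions and main result

The state lives on the grid $\mathbb G=(\mathbb Z/m\mathbb Z)^d$, with $m=4^J$, which discretises the unit torus. Hence $s=m^d$, and we suppose $2\le N\le s$. Let $\Delta_h$ be the standard finite difference Laplacian with $h=1/m$, and put $\Lambda=I-\Delta_h$. Frequencies are vectors $\theta\in(2\pi/m)\mathbb Z^d\cap(-\pi,\pi]^d$, and $|\theta|$ is the maximum norm. The eigenvalue of $\Lambda$ at $\theta$ is comparable to $(1+m|\theta|)^2$.

**Assumption 1 (observations and covariances).** Each $H_i$ consists of an arbitrary set of distinct rows of the identity. There are exponents $\sigma_B,\sigma_Q,\sigma_R>0$ such that $B$, $Q_i$ and $R_i$ are spectrally equivalent, within a factor $c_0$, to
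$$
v_B\Lambda^{-\sigma_B},\qquad \Lambda^{-\sigma_Q},\qquad \Sigma_i+\Xi_iH_i(I-\ell^2\Delta_h)^{-\sigma_R}H_i^\top\Xi_i,
$$
respectively. Here $v_B>0$, $\ell\in[h,1]$, and $\Sigma_i,\Xi_i$ are arbitrary non-negative diagonal matrices.

The normalisation of $Q_i$ is harmless, since all covariances may be divided by a common factor. Sampled periodic Matérn covariances have this form, provided the length scales of $B$ and $Q_i$ are fixed. The second-order autoregressive (SOAR) function has exponent $(d+3)/2$.

Fix $\mu\ge0$ and $\tau\in[1/N,1]$. In applications $2\mu$ is the order of the differential equation and $\tau$ is the duration of a subwindow. Define
$$
\Gamma=\tau\Lambda^\mu(I+\tau\Lambda^\mu)^{-1},\qquad |u|_l^2=u^\top\Gamma^l\Lambda^{\sigma_Q}u\quad(l=0,1,2).
$$
Since $\frac\tau2I\preceq\Gamma\preceq I$,
$$
\tfrac\tau2|u|_0\le|u|_2\le|u|_1\le|u|_0,\qquad |u|_1^2\le|u|_0|u|_2. \tag{2}
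$$

**Assumption 2 (model).** There are $\alpha,\beta>0$ and $g\ge0$ such that, for all $i$ and $u$,
$$
|u-M_iu|_0\le\beta|u|_2,\qquad |M_iu|_1^2\le(1+g\tau)|u|_1^2-\alpha|u|_2^2. \tag{3}
$$
Moreover $v_B\Lambda^{-\sigma_B}\preceq c_0\Gamma^{-1}\Lambda^{-\sigma_Q}$.

The inequalities (3) are parabolic energy estimates with growth rate $g$. We call the model *dissipative* if $g=0$. The $M_i$ need not be symmetric or commute. The last condition bounds the background error of each mode by the model error accumulated over that mode's damping time. It holds if $B$ is bounded by a fixed multiple of $Q_1$, and it excludes the strong-constraint limit.

We write $X\lesssim Y$ for $X\preceq cY$, and $X\simeq Y$ if also $Y\lesssim X$. **All constants, including those in $O(\cdot)$, depend only on $d,\sigma_B,\sigma_Q,\sigma_R,\mu,\alpha,\beta,g$ and $c_0$.**

Finally, let $V$ be the least number such that
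$$
\tau^2\sum_{i=0}^N|x_i|_0^2\le V\,x^\top Sx\qquad\text{for all }x.
$$
It measures the analysis error covariance relative to that of an unobserved mode damped at unit rate.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\widehat D=\operatorname{blkdiag}(v_B\Lambda^{-\sigma_B},\Lambda^{-\sigma_Q},\dots,\Lambda^{-\sigma_Q})$.*

*(a) With the blocks $\widehat S_0,\widehat R_0$ of Sections 4 and 5, the eigenvalues of $\mathcal P_D^{-1}\mathcal A$ lie in*
$$
\Big[-c,\,-\frac1{c(1+V)}\Big]\cup\Big[\frac1c,\,c\Big],
$$
*and $V\le c\,e^{gN\tau}$ for every choice of observations. The set-up takes $O(sN^2)$ operations in $O(\log^2s)$ parallel steps and does not use the $M_i$.*

*(b) Suppose also that $\mu>0$ and $\tau\le\alpha/(20g+4)$. With the blocks $\widehat S_M,\widehat R_M$, the eigenvalues lie in $[-c,-1/c]\cup[1/c,c]$, whatever the values of $V$ and $N\tau$. The set-up additionally requires $O(1)$ leading singular vectors of each of $O(N)$ products of consecutive $M_i$, together with their trajectories.*

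*In both cases $\mathcal P_D^{-1}$ is applied in $O(sN\log s)$ operations and $O(\log^2s)$ parallel steps, without model evaluations. MINRES reduces the $\mathcal P_D^{-1}$-norm of the residual by a factor $\varepsilon\le\frac12$ in $O(\sqrt{1+V}\log(1/\varepsilon))$ iterations in case (a), and in $O(\log(1/\varepsilon))$ iterations in case (b).*

The singular vectors in (b) do not depend on the observations. Their computation is sequential in time, and we do not bound its cost.

## 3 Eigenvalue bounds with the innovation covariance

The next result shows that $\widehat S$ need only lie *between* $\widetilde S$ and $S$, provided that $\widehat R$ is adapted to it. It belongs to the theory of non-standard norms [26]. For $\widehat S=\widetilde S$ the preconditioner is the multiple saddle point preconditioner of [23].

**Theorem 2.** *Let $\widehat S$ be symmetric positive definite, with $\widetilde S\preceq\Delta\widehat S$ and $S\succeq\delta\widehat S$, where $0<\delta\le1\le\Delta$. Let $\widehat D$ and $\widehat R$ be spectrally equivalent, within a factor $\kappa\ge1$, to $D$ and $C=R+H\widehat S^{-1}H^\top$. Then the eigenvalues of $\mathcal P_D^{-1}\mathcal A$ lie in*
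$$
\Big[-\kappa(1+\sqrt{1+\Delta}),\,-\frac{\delta}{7\kappa\Delta}\Big]\cup\Big[\frac2{5\kappa\Delta},\,\kappa(1+\sqrt{1+\Delta})\Big].
$$

*Proof.* By the Courant–Fischer theorem it suffices to take $\kappa=1$. The symmetrically preconditioned matrix is
$$
\begin{pmatrix}I&0&\bar L\\0&\bar R&\bar H\\\bar L^\top&\bar H^\top&0\end{pmatrix},\qquad
\bar L=D^{-1/2}L\widehat S^{-1/2},\quad \bar H=C^{-1/2}H\widehat S^{-1/2},\quad \bar R=I-\bar H\bar H^\top\succ0 .
$$
As $\|\bar L\|^2\le\Delta$ and $\|\bar H\|\le1$, its norm is at most $1+\sqrt{1+\Delta}$.

The number of positive eigenvalues equals the combined size of the first two blocks. The vectors $(u,v,\bar H^\top v/(2\Delta))$ form a subspace of this dimension. On it the quadratic form equals
$$
\|u\|^2+v^\top\bar Rv+\frac{\|\bar H^\top v\|^2+u^\top\bar L\bar H^\top v}{\Delta}\ \ge\ \frac{\|u\|^2+\|v\|^2}{2\Delta},
$$
while the squared norm is at most $\frac54(\|u\|^2+\|v\|^2)$. So the positive eigenvalues are at least $2/(5\Delta)$.

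Now let $-\eta<0$ be an eigenvalue with eigenvector $(u,v,x)$. Eliminating $u$ and $v$, and using $\bar R\preceq I$, gives $x\ne0$ and
$$
\eta(1+\eta)\|x\|^2\ge\|\bar Lx\|^2+\|\bar Hx\|^2 .
$$
With $X=\bar H^\top\bar H$, the hypothesis on $S$ reads $\bar L^\top\bar L+X(I-X)^{-1}\succeq\delta I$. Split $x=x'+x''$ according to whether the eigenvalues of $X$ are at most or greater than $\frac12$. Then $\delta\|x'\|^2\le\|\bar Lx'\|^2+2\|\bar Hx'\|^2$ and $\|x''\|^2\le2\|\bar Hx''\|^2$. Therefore
$$
\delta\|x\|^2\le2\|\bar Lx\|^2+(2\Delta+1)\|x''\|^2+2\|\bar Hx'\|^2\le6\Delta\big(\|\bar Lx\|^2+\|\bar Hx\|^2\big).
$$
Hence $\eta(1+\eta)\ge\delta/(6\Delta)$, which implies $\eta\ge\delta/(7\Delta)$. ∎

## 4 Approximations $\widehat S$

We need $\widehat S^{-1}$ as a sum of local terms, because Section 5 has to invert $R+H\widehat S^{-1}H^\top$.

### 4.1 A reference operator

Define $S_*$ by $x^\top S_*x=v_B^{-1}x_0^\top\Lambda^{\sigma_B}x_0+\mathcal E_{0,N}(x)$, where
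$$
\mathcal E_{i_0,i_1}(x)=\sum_{i=i_0+1}^{i_1}|x_i-x_{i-1}|_0^2+\sum_{i=i_0}^{i_1}|x_i|_2^2 .
$$

**Lemma 1.** *Let $w_i=x_i-M_ix_{i-1}$. For $0\le i_0\le i_1\le N$,*
$$
|x_{i_1}|_1^2+\mathcal E_{i_0,i_1}(x)\lesssim e^{g\tau(i_1-i_0)}\Big(|x_{i_0}|_1^2+\sum_{i=i_0+1}^{i_1}|w_i|_0^2\Big). \tag{4}
$$
*Moreover $\widetilde S\lesssim S_*\lesssim(1+V)S$ and $V\lesssim e^{gN\tau}$.*

*Proof.* By (3), $|w_i|_0$ and $|x_i-x_{i-1}|_0$ differ by at most $\beta|x_{i-1}|_2$. This gives $\widetilde S\lesssim S_*$. It also bounds the first sum in $\mathcal E$ by the second sum and the $w_i$.

Expand $|M_ix_{i-1}+w_i|_1^2$. The cross term is at most $2|M_ix_{i-1}|_2|w_i|_0$, and $|M_ix_{i-1}|_2\le(1+\beta)|x_{i-1}|_2$. Thus
$$
|x_i|_1^2+\tfrac\alpha2|x_{i-1}|_2^2\le(1+g\tau)|x_{i-1}|_1^2+c|w_i|_0^2. \tag{5}
$$
Multiplying by $(1+g\tau)^{i_1-i}$ and summing proves (4). Assumption 2 gives $|x_0|_1^2\lesssim x_0^\top B^{-1}x_0$, so (2) and (4) yield $V\lesssim e^{gN\tau}$.

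Alternatively, sum (5) without weights and use $g\tau|u|_1^2\le\frac\alpha4|u|_2^2+c\tau^2|u|_0^2$. This gives
$$
x^\top S_*x\lesssim x^\top\widetilde Sx+\tau^2\sum_i|x_i|_0^2\le(1+V)\,x^\top Sx. \qquad∎
$$

### 4.2 A spline approximation, $\widehat S_0$

The next two lemmas contain multilevel norm equivalences of a standard type [2, 14]. We prove them because we also need their behaviour under modulation. Put
$$
\bar\sigma=\max\{\sigma_B,\sigma_R,\sigma_Q+2\mu\},\qquad\varsigma=\bar\sigma+1,\qquad n_j=4^{dj},
$$
and fix the least integer $q>\varsigma+d$.

*Space.* For $0\le a\le J$, let $\varphi_a$ be the $q$-fold convolution of the uniform probability distribution on $\{0,\dots,4^a-1\}^d$. Let $X_a$ have the columns $n_a^{1/2}\varphi_a(\cdot-y)$, $y\in4^a\mathbb G$, wrapped periodically. Then $X_0=I$. Column $y$ of $X_{a+1}$ is a combination, with bounded coefficients, of the columns of $X_a$ within distance $3q4^a$ of $y$.

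For a frequency $\xi$, let $\widetilde X_a$ be formed in the same way from $(e^{\mathrm i\xi\cdot x}-1)\varphi_a(x)$. Let $E_a$ be the circulant matrix with symbol $(1+4^a|\theta|)^{-2\varsigma}$.

**Lemma 2.** *We have $X_aX_a^\top\lesssim E_a$, and $\widetilde X_a\widetilde X_a^*\lesssim(4^a|\xi|)^2E_a$ if $4^a|\xi|\le1$. If $W_0,\dots,W_j$ are positive semidefinite and*
$$
W_a\lesssim16^{\bar\sigma(a-a')}W_{a'}\qquad(a'\le a), \tag{6}
$$
*then $\sum_{a\le j}W_a\otimes E_a\simeq\sum_{a\le j}W_a\otimes X_aX_a^\top$.*

*Proof.* Let $E_a'\preceq E_a$ have symbol $(1+4^a|\theta|)^{-2(q-d)}$. Call two frequencies aliases if they are congruent modulo $2\pi4^{-a}$, and let $e_\theta$ be the unit Fourier vectors. Fourier transformation on $4^a\mathbb G$ gives $X_aX_a^\top=\sum vv^*$, with one vector $v=\sum_{\theta'}\widehat\varphi_a(\theta')e_{\theta'}$ for each alias class. The same holds for $\widetilde X_a$, with coefficients $\widehat\varphi_a(\theta'-\xi)-\widehat\varphi_a(\theta')$.

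Over each class, $\sum(1+4^a|\theta'|)^{-2d}\lesssim1$. By Cauchy–Schwarz, a vector $v$ with coefficients bounded by $\eta(1+4^a|\theta'|)^{-q}$ therefore satisfies $vv^*\lesssim\eta^2E_a'$ on its class. Now
$$
\widehat\varphi_a(\theta)=\prod_{l=1}^d\Big(\frac{1-e^{-\mathrm i4^a\theta_l}}{4^a(1-e^{-\mathrm i\theta_l})}\Big)^q,
\qquad\text{so}\qquad|\widehat\varphi_a|+4^{-a}|\nabla\widehat\varphi_a|\lesssim(1+4^a|\theta|)^{-q}.
$$
This proves the first two claims, with $E_a'$ in place of $E_a$.

We next show that
$$
E_a\simeq\sum_{a'\le a}16^{-\varsigma(a-a')}X_{a'}X_{a'}^\top. \tag{7}
$$
As $q-d>\varsigma$, summing geometric series gives $\sum_{a'\le a}16^{-\varsigma(a-a')}E'_{a'}\lesssim E_a$. This bounds the right side of (7) by the left.

For the converse, take $\eta\in(0,1]$. Let $\Pi_0=I$, and for $a\ge1$ let $\Pi_a$ project onto the frequencies with $|\theta|\le\eta4^{-a}$. Such frequencies lie in distinct classes and have $|\widehat\varphi_a(\theta)|\gtrsim1$. Their other aliases satisfy $|\widehat\varphi_a(\theta')|\lesssim\eta^q(1+4^a|\theta'|)^{-q}$, as one sees from the factor belonging to the largest coordinate of $\theta'$. Hence
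$$
\Pi_a\lesssim X_aX_a^\top+\eta^{2q}E_a'.
$$
For each frequency, keeping only the largest $a'\le a$ for which $\Pi_{a'}$ retains it shows that
$$
\sum_{a'\le a}16^{-\varsigma(a-a')}\Pi_{a'}\gtrsim\eta^{2\varsigma}E_a.
$$
The constants do not depend on $\eta$. Since $q>\varsigma$, a small fixed $\eta$ lets us absorb the resulting term $\eta^{2q}E_a$, and (7) follows.

Finally, insert (7) into $\sum W_a\otimes E_a$. By (6), $\sum_{a=a'}^j16^{-\varsigma(a-a')}W_a\simeq W_{a'}$, which gives the last claim. ∎

*Time.* Let $\psi_{b,l}(i)=\max\{0,1-|i/n_b-l|\}$ for integers $l\ge0$. For $0<\vartheta\lesssim1$, let $Y_b=Y_b(\vartheta)$ have as columns the non-zero restrictions of $n_b^{1/2}\psi_{b,l}$ to $\{0,\dots,N\}$, with the column $l=0$ multiplied by $\vartheta^{1/2}$. Let $\widetilde Y_b$ be obtained by multiplying the $(i,l)$ entry by $e^{\mathrm i\omega(i-ln_b)}-1$. We write $(\partial y)_i=y_i-y_{i-1}$.

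**Lemma 3.** *Let $n_b\le N$ and $\mathcal Y_b=\sum_{b'\le b}Y_{b'}Y_{b'}^\top$. Then*
$$
y^*\mathcal Y_b^{-1}y\simeq\frac{|y_0|^2}{n_b\vartheta}+\|\partial y\|^2+\frac{\|y\|^2}{n_b^2},\qquad\text{and}\qquad \widetilde Y_b\widetilde Y_b^*\lesssim(n_b\omega)^2\,\mathcal Y_b. \tag{8}
$$

*Proof.* The quantity $y^*\mathcal Y_b^{-1}y$ is the minimum of $\sum_{b'\le b}\epsilon_{b'}^2$ over all representations
$$
y=\sum_{b'\le b}y^{b'},\qquad y^{b'}=\sum_lc_{b'l}\psi_{b',l},\qquad \epsilon_{b'}^2=\frac1{n_{b'}}\Big(\frac{|c_{b'0}|^2}\vartheta+\sum_{l\ge1}|c_{b'l}|^2\Big).
$$
Let $\mathcal I_{b'}$ denote piecewise linear interpolation at the multiples of $n_{b'}$.

Take any representation, and regard it as a function on all $i\ge0$. Cauchy–Schwarz bounds the first and third terms of the form in (8) by $c\sum\epsilon_{b'}^2$. For $b'\le b''$,
$$
|\langle\partial y^{b'},\partial y^{b''}\rangle|=|\langle\partial\mathcal I_{b''}y^{b'},\partial y^{b''}\rangle|\lesssim(n_{b'}/n_{b''})^{1/2}\epsilon_{b'}\epsilon_{b''},
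$$
which bounds the second term.

Conversely, on any $n_b+1$ consecutive indices containing $i$ we have $|y_i|^2/n_b\lesssim\|\partial y\|^2+\|y\|^2/n_b^2$. So $y$ can be extended linearly to zero over $n_b$ further steps, at the price of a constant factor in the form. Choose $y^b=\mathcal I_by$, and $y^{b'}=(\mathcal I_{b'}-\mathcal I_{b'+1})y$ for $b'<b$. The same inequality bounds $\epsilon_b^2$. For $b'<b$, the function $y^{b'}$ vanishes at the multiples of $n_{b'+1}$, so $\epsilon_{b'}\lesssim\|\partial y^{b'}\|$. The $\partial y^{b'}$ are mutually orthogonal, and the equivalence follows.

The columns of $\widetilde Y_b$ vanish at $0$ and have supports of length at most $2n_b$, with bounded overlap. Their entries are $O(n_b^{3/2}|\omega|)$ and their differences are $O(n_b^{1/2}|\omega|)$. So the form takes a value $O((n_b\omega)^2\|z\|^2)$ at $\widetilde Y_bz$. This is equivalent to the second claim. ∎

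**Definition 1.** For $0\le a\le J$ put
$$
\lambda_a=16^{J-a},\qquad\gamma_a=\min\{1,\tau\lambda_a^\mu\},\qquad\vartheta_a=v_B\gamma_a\lambda_a^{\sigma_Q-\sigma_B},
$$
and let $b_a$ be the largest $b$ with $n_b\gamma_a\le1$. For $0\le b\le b_a$ define
$$
Z_{ab}=\lambda_a^{-\sigma_Q/2}\,Y_b(\vartheta_a)\otimes X_a,\qquad\text{and set}\qquad\widehat S_0^{-1}=\sum_{a=0}^J\sum_{b=0}^{b_a}Z_{ab}Z_{ab}^\top .
$$

Each $\lambda_a$ is comparable to an eigenvalue of $\Lambda$, so Assumption 2 gives $\vartheta_a\lesssim1$. Also $\vartheta_a\simeq\vartheta_{a-1}$ and $0\le b_a-b_{a-1}\lesssim1$. Since $\gamma_a\ge1/N$, we have $n_{b_a}\le N$ and $b_a\le J$.

We shall use the partial sums
$$
W_a^{(j)}=\lambda_a^{-\sigma_Q}\sum_{b\le\min\{j,b_a\}}Y_b(\vartheta_a)Y_b(\vartheta_a)^\top .
$$
By Lemma 3, with $\gamma_a'=\max\{\gamma_a,1/n_j\}$, the quadratic form of $(W_a^{(j)})^{-1}$ is equivalent to
$$
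v_B^{-1}\lambda_a^{\sigma_B}\frac{\gamma_a'}{\gamma_a}|y_0|^2+\lambda_a^{\sigma_Q}\|\partial y\|^2+\lambda_a^{\sigma_Q}\gamma_a'^2\|y\|^2. \tag{9}
$$
Replacing $a$ by $a-1$ multiplies each coefficient by at most $16^{\bar\sigma}$. Hence the $W_a^{(j)}$ satisfy (6), uniformly in $j$.

**Proposition 1.** $\widehat S_0\simeq S_*$.

*Proof.* Write $W_a=W_a^{(J)}$, and note that $\gamma_a'=\gamma_a$ for $j=J$. By Lemma 2,
$$
\widehat S_0^{-1}=\sum_aW_a\otimes X_aX_a^\top\simeq\sum_aW_a\otimes E_a.
$$
The last matrix and $S_*^{-1}$ are both block diagonal in the spatial Fourier basis. Choose $a(\theta)$ with $4^{a(\theta)}|\theta|\simeq1$, and put $a(0)=J$. By (9), the block of $S_*^{-1}$ at $\theta$ is equivalent to $W_{a(\theta)}$.

The other block is $\sum_a(1+4^a|\theta|)^{-2\varsigma}W_a$. Its terms decay geometrically for $a>a(\theta)$ by (6). They also decay geometrically for $a<a(\theta)$, since each step downwards multiplies the coefficients in (9) by at least $16^{\min\{\sigma_B,\sigma_Q\}}$. So this block is also equivalent to $W_{a(\theta)}$. ∎

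### 4.3 Incorporating model information, $\widehat S_M$

For an unstable model, $\widetilde S^{-1}$ can be exponentially larger than $S_*^{-1}$. We capture the excess by combining a hierarchical partition of time [15] with contraction of volumes [5]. Related low-rank corrections are used for time integration in [10, 25].

**Proposition 2.** *Let $\mu>0$ and $\tau\le\alpha/(20g+4)$. There are a matrix $U$, with $O(N)$ columns and $O(sN\log N)$ non-zero entries, and a matrix $\Omega\succeq0$ such that*
$$
\widehat S_M^{-1}:=\widehat S_0^{-1}+U\Omega U^\top\simeq\widetilde S^{-1}.
$$

*Proof. Singular values.* Put $\kappa_0=(20g+4)/\alpha$. Since $\mu>0$, at most $r_0=O(1)$ eigenvalues of $\Lambda^\mu$ are below $\kappa_0$, where we take $r_0\ge1$. As $\tau\kappa_0\le1$, the remaining eigenvalues of $\Gamma$ are at least $\tau\kappa_0/2$. Let $r=2r_0$. If $r\ge s$, the truncations below are exact. Otherwise the $r$ smallest eigenvalues of $\Gamma$ have mean at least $\tau\kappa_0/4$.

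Measure singular values in the norm $|\cdot|_1$. By (3) and the Courant–Fischer theorem, the geometric mean of the $r$ largest squared singular values of $M_i$ is at most $e^{g\tau-\alpha\tau\kappa_0/4}=e^{-(4g+1)\tau}$. The product of the $r$ largest singular values is submultiplicative. Therefore a product of $n$ matrices $M_i$ has a rank-$r$ truncation with squared error at most
$$
e^{-(4g+1)\tau n}. \tag{10}
$$

*Partition of time.* Let $k=\lceil1/\tau\rceil$. For each $l\ge0$, partition the non-negative integers into consecutive intervals of length $2^lk$. For such an interval $I$, let $e_I$ be its last point and $I'$ its parent. Put
$$
\chi_I(i)=\min\{1,\max\{0,i-e_I-|I|\}/k\}.
$$
Let $F=L^{-1}D^{1/2}$, and let $w_I$ be the restriction of $w$ to the times in $I$. Telescoping along ancestors gives
$$
Fw=\sum_{|I|=k}(1-\chi_I)Fw_I+\sum_I(\chi_I-\chi_{I'})Fw_I. \tag{11}
$$
The cut-off functions lie in $[0,1]$ and change by at most $\tau$ per step. By (2), multiplication by them increases each $\mathcal E_{i_0,i_1}$ by at most a constant factor. The terms of the first sum have supports of length at most $3k$, with bounded overlap. By (4), that sum has $S_*$-norm $O(\|w\|)$.

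*Truncation.* In the second sum, the term of $I$ is supported between $e_I+|I|$ and $e_I+4|I|$. Only intervals with $e_I+|I|<N$ contribute. On this support, $Fw_I$ is the model trajectory started at time $e_I+|I|$ from
$$
M_{e_I+|I|}\cdots M_{e_I+1}(Fw_I)_{e_I}.
$$
Replace this matrix product by its rank-$r$ truncation, and call the resulting second sum $F_1w$. By (4), (10) and (4) again, the squared $S_*$-norm of the error in the term of $I$ is at most
$$
c\,e^{3g\tau|I|}\,e^{-(4g+1)\tau|I|}\,e^{g\tau|I|}\,\|w_I\|^2\le c\,e^{-2^l}\|w_I\|^2 .
$$
The supports have bounded overlap for each $l$, and the norms are summable over $l$. Hence $(F-F_1)(F-F_1)^\top\lesssim S_*^{-1}$. We also have $S_*^{-1}\lesssim\widetilde S^{-1}=FF^\top$ by Lemma 1. Together these give $\widetilde S^{-1}\simeq S_*^{-1}+F_1F_1^\top$.

Finally, $F_1F_1^\top=U\Omega U^\top$, where the columns of $U$ are the cut-off trajectories of the retained left singular vectors. Level $l$ contributes at most $rN/(2^lk)$ columns, each supported on at most $3\cdot2^lk$ times. Proposition 1 completes the proof. ∎

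## 5 Approximations $\widehat R$

### 5.1 Grouping the scales

Choose $a_R\in\{0,\dots,J\}$ with $4^{a_R}\simeq\ell m$. Comparing symbols and then using Lemma 2 gives
$$
(I-\ell^2\Delta_h)^{-\sigma_R}\simeq\sum_{a\le a_R}16^{-\sigma_R(a_R-a)}E_a\simeq\sum_{a\le a_R}16^{-\sigma_R(a_R-a)}X_aX_a^\top .
$$
Put $Z_a^R=4^{-\sigma_R(a_R-a)}I_{N+1}\otimes X_a$ for $a\le a_R$. Let $\Sigma$ and $\Xi$ be the diagonal matrices assembled from the $\Sigma_i$ and $\Xi_i$.

**Definition 2.** For $0\le j\le J$, let $\Phi_j$ consist of the columns of all $HZ_{ab}$ with $\max\{a,b\}=j$, together with those of $\Xi HZ_j^R$ if $j\le a_R$. Set
$$
C_j=\Sigma+\sum_{l\le j}\Phi_l\Phi_l^\top .
$$

Then $C_0$ is diagonal and positive definite, and
$$
C_J\simeq R+H\widehat S_0^{-1}H^\top. \tag{12}
$$
Group $j$ contains functions that are coarse in space or coarse in time, as in the blending spaces of Gordon [12].

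Each column has an *anchor* $(y,t)\in\mathbb G\times\mathbb Z$. Here $y$ is the position of its spatial factor. The time $t$ is the centre $ln_b$ of its hat function or, for $Z_j^R$, its time index. Define
$$
\operatorname{dist}_j\big((y,t),(y',t')\big)=\max\{|y-y'|/4^j,\ |t-t'|/n_j\},
$$
using the periodic maximum distance in space. Note that $\operatorname{dist}_{j+1}\le\frac14\operatorname{dist}_j$. A matrix indexed by the columns of $\Phi_j$ has *range* $w$ if its entries vanish whenever the anchors are more than $w$ apart in $\operatorname{dist}_j$.

**Lemma 4.** *(a) The matrix $\Phi_j$ has $O(sN/n_j)$ columns. Of these, $O(\min\{n_j,N\})$ are anchored in any $\operatorname{dist}_j$-ball of radius $O(1)$.*

*(b) We have $\Phi_{j+1}=\Phi_jP_j$, where each row and column of $P_j$ has $O(1)$ non-zero entries, of size $O(1)$. These entries join anchors at most $q$ apart in $\operatorname{dist}_{j+1}$.*

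*Proof.* (a) The matrix $Z_{ab}$ has $O(sN/(n_an_b))$ columns. A ball contains $O(\min\{n_j,N\}/n_b)$ anchors of $Z_{jb}$, and $O(n_j/n_a)$ anchors of $Z_{aj}$. The latter blocks occur only if $n_j\le N$. The block $Z_j^R$ counts like $Z_{j0}$. Summing geometric series gives both bounds.

(b) Let $\max\{a,b\}=j+1$, and put $a'=\min\{a,j\}$ and $b'=\min\{b,j,b_{a'}\}$. Then $\max\{a',b'\}=j$, $a-a'\le1$ and $b-b'\lesssim1$. The refinement relations for splines and hats express $Z_{ab}$ in terms of $Z_{a'b'}$, with the stated locality.

Only the hat with $l=0$ uses the finer hat with $l=0$. So the weights contribute only the bounded factors $(\lambda_{a'}/\lambda_a)^{\sigma_Q/2}$, $\vartheta_a^{1/2}$ and $(\vartheta_a/\vartheta_{a'})^{1/2}$. Each pair $(a',b')$ arises from $O(1)$ pairs $(a,b)$. The block $Z_{j+1}^R$ is expressed in terms of $Z_j^R$ in the same way. ∎

In particular $\Phi_j\Phi_j^\top\lesssim C_{j-1}$ and $C_j\lesssim C_{j-1}$. Thus there is a constant $c_1$ such that
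$$
T_j:=\Phi_j^\top C_{j-1}^{-1}\Phi_j\preceq c_1I\qquad(1\le j\le J).
$$

### 5.2 Locality for arbitrary observations

We now show that $T_j$ is nearly local at its own scale, wherever the observations lie. The argument is a conjugation in the manner of Combes and Thomas [4]. For a frequency $\xi$ and $|\omega|\le\pi$, let $\Theta_j$ be the diagonal matrix with entry $e^{\mathrm i(\xi\cdot y+\omega t)}$ for each column of $\Phi_j$ anchored at $(y,t)$.

**Proposition 3.** $\ \|\Theta_jT_j\Theta_j^*-T_j\|\lesssim\min\{1,\ 4^j|\xi|+n_j|\omega|\}$.

*Proof.* Since $T_j$ is bounded, we may assume that $\eta=4^j|\xi|+n_j|\omega|$ is below a small constant. Let $\Theta$ be the corresponding diagonal matrix on the observation points. It commutes with $C_0$ and $\Xi$. Write $\Theta\Phi_l\Theta_l^*=\Phi_l+\widetilde\Phi_l$.

Because $H$ selects grid values, the block of $\widetilde\Phi_l$ belonging to $(a,b)$ is $H\widetilde Z_{ab}$, where
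$$
\widetilde Z_{ab}=\lambda_a^{-\sigma_Q/2}\big(Y_b\otimes\widetilde X_a+\widetilde Y_b\otimes(X_a+\widetilde X_a)\big).
$$
For $a,b\le j$, Lemmas 2 and 3 with $\vartheta=\vartheta_a$ give
$$
\widetilde Z_{ab}\widetilde Z_{ab}^*\lesssim\lambda_a^{-\sigma_Q}\big(\eta^2Y_bY_b^\top+(n_b\omega)^2\mathcal Y_b\big)\otimes E_a .
$$
Sum over $b$, using $\sum_{b\le j}(n_b\omega)^2\lesssim\eta^2$, and then apply Lemma 2 to the weights $W_a^{(j)}$:
$$
\sum_{a,b\le j}\widetilde Z_{ab}\widetilde Z_{ab}^*\lesssim\eta^2\sum_{a\le j}W_a^{(j)}\otimes E_a\lesssim\eta^2\sum_{a,b\le j}Z_{ab}Z_{ab}^\top .
$$
The blocks $Z_a^R$ are treated in the same way. They have no temporal term, and their weights satisfy (6). Consequently
$$
\sum_{l\le j}\widetilde\Phi_l\widetilde\Phi_l^*\lesssim\eta^2C_j\lesssim\eta^2C_{j-1}. \tag{13}
$$

Write $C=C_{j-1}=C_0+\Psi\Psi^\top$ with $\Psi=[\Phi_1,\dots,\Phi_{j-1}]$, and define $\widetilde\Psi$ likewise. Then
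$$
\Theta C\Theta^*=C_0+(\Psi+\widetilde\Psi)(\Psi+\widetilde\Psi)^*.
$$
We have $\|C^{-1/2}\Psi\|\le1$, and $\|C^{-1/2}\widetilde\Psi\|\lesssim\eta$ by (13). So $C^{-1/2}\Theta C\Theta^*C^{-1/2}$, and hence its inverse, is within $O(\eta)$ of $I$. Finally
$$
\Theta_jT_j\Theta_j^*=(\Phi_j+\widetilde\Phi_j)^*(\Theta C\Theta^*)^{-1}(\Phi_j+\widetilde\Phi_j),
$$
where $\|C^{-1/2}\Phi_j\|\lesssim1$ and $\|C^{-1/2}\widetilde\Phi_j\|\lesssim\eta$. The claim follows. ∎

This allows us to localise by a Schur product, as is done for ensemble covariances [17]. For an integer $\rho\ge1$, let $\mathcal B\subset\mathbb G\times\mathbb Z$ be the image of $\{1,\dots,\rho4^j\}^d\times\{1,\dots,\rho n_j\}$. Define the taper
$$
\mathsf t(z)=|\mathcal B\cap(\mathcal B+z)|/|\mathcal B|.
$$
Let $\operatorname{loc}_j$ multiply each entry of a matrix by $\mathsf t(z-z')$, where $z,z'$ are its anchors. The result has range $\rho$.

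**Lemma 5.** *The map $\operatorname{loc}_j$ preserves symmetry and does not increase the spectral norm. There is a constant $c_2$, independent of $\rho$, such that*
$$
\big\|\operatorname{loc}_j\big((I+T_j)^{-1}\big)-(I+T_j)^{-1}\big\|\le c_2\rho^{-1/2}.
$$

*Proof.* The function $\mathsf t$ is an even autocorrelation with $\mathsf t(0)=1$. It is therefore the characteristic function of a random pair $(\xi,\omega)$, and $\operatorname{loc}_j(X)=\mathbb E[\Theta_jX\Theta_j^*]$. This proves the first statement.

For $|\omega|\le\pi$ and $n\ge1$,
$$
\min\{1,n|\omega|\}^2\lesssim\frac1n\sum_{u=1}^n(1-\cos u\omega).
$$
Indeed, if $n|\omega|\le\pi$ we use $1-\cos u\omega\ge2(u\omega/\pi)^2$. Otherwise we use $\sum_u\cos u\omega\le\pi/(2|\omega|)<n/2$.

For $u\le n_j$ we have $\mathbb E[1-\cos u\omega]=1-\mathsf t(0,u)\le1/\rho$. Hence $\mathbb E\min\{1,n_j|\omega|\}\lesssim\rho^{-1/2}$. The same argument applies to each coordinate of $4^j\xi$. Since $I+T_j\succeq I$, the bound of Proposition 3 also holds for $(I+T_j)^{-1}$. Taking expectations finishes the proof. ∎

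### 5.3 A recursion whose errors do not accumulate

The Woodbury identity obtains $C_j^{-1}$ from $C_{j-1}^{-1}$ and $(I+T_j)^{-1}$, as in multiscale Kalman filtering on trees [3]. Here neighbouring boxes overlap, and the exact recursion produces dense matrices. We localise the inverse and then apply one Newton–Schulz step.

Put $\bar c=1+2c_1$ and $\epsilon=\bar c^{-2}(\bar c+1)^{-3}$. Fix an integer $\rho$ with $c_2\rho^{-1/2}\le\epsilon$, and a polynomial $\mathsf p$ with $|\mathsf p(x)-1/x|\le\epsilon$ on $[1,\bar c]$. Both $\rho$ and the degree of $\mathsf p$ are $O(1)$.

**Definition 3.** Let $A_0=C_0^{-1}$. For $j=1,\dots,J$ put
$$
\begin{aligned}
\widehat T_j&=\Phi_j^\top A_{j-1}\Phi_j,&K_j&=\operatorname{loc}_j\big(\mathsf p(I+\widehat T_j)\big),\\
G_j&=2K_j-K_j(I+\widehat T_j)K_j,\qquad&A_j&=A_{j-1}-A_{j-1}\Phi_jG_j\Phi_j^\top A_{j-1}.
\end{aligned}
$$
Set $\widehat R_0^{-1}=A_J$ and $\widehat R_M=\widehat R_0+HU\Omega U^\top H^\top$.

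The matrices $A_j$ are never formed. From $\Phi_{j+1}=\Phi_jP_j$ we obtain
$$
A_j\Phi_{j+1}=A_{j-1}\Phi_j(I-G_j\widehat T_j)P_j,\qquad\widehat T_{j+1}=P_j^\top(\widehat T_j-\widehat T_jG_j\widehat T_j)P_j. \tag{14}
$$

**Theorem 3.** *For every $j$,*
$$
C_j^{-1}\preceq A_j\preceq(1+\epsilon)C_j^{-1}. \tag{15}
$$
*Moreover $\widehat T_j$ has range $w=2\rho+8q$, and $G_j$ has range $w+2\rho$.*

*Proof.* The bound (15) holds for $j=0$. Assume it for $j-1$, and put $\mathcal T=I+\widehat T_j$. Then $T_j\preceq\widehat T_j\preceq(1+\epsilon)T_j$. So $I\preceq\mathcal T\preceq\bar cI$ and $\|\mathcal T^{-1}-(I+T_j)^{-1}\|\le c_1\epsilon$. By Lemma 5,
$$
\|K_j-\mathcal T^{-1}\|\le\|\mathsf p(\mathcal T)-(I+T_j)^{-1}\|+c_2\rho^{-1/2}+c_1\epsilon\le(\bar c+1)\epsilon .
$$
Since $\mathcal T^{-1}-G_j=(K_j-\mathcal T^{-1})\mathcal T(K_j-\mathcal T^{-1})$, the choice of $\epsilon$ gives
$$
0\preceq\mathcal T^{-1}-G_j\preceq\bar c(\bar c+1)^2\epsilon^2I=\frac{\epsilon}{\bar c(\bar c+1)}I\preceq\mathcal T^{-1}-(\mathcal T+\epsilon I)^{-1}.
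$$
Thus $((1+\epsilon)I+\widehat T_j)^{-1}\preceq G_j\preceq(I+\widehat T_j)^{-1}$. Applying the Woodbury identity to both bounds yields
$$
\big(A_{j-1}^{-1}+\Phi_j\Phi_j^\top\big)^{-1}\preceq A_j\preceq\Big(A_{j-1}^{-1}+\frac1{1+\epsilon}\Phi_j\Phi_j^\top\Big)^{-1}.
$$
The new error affects only the new term. As $(1+\epsilon)^{-1}C_{j-1}\preceq A_{j-1}^{-1}\preceq C_{j-1}$, we obtain (15) with the same $\epsilon$.

The matrix $\Phi_0^\top C_0^{-1}\Phi_0$ has range $0$, so $\widehat T_1$ has range $2q\le w$. If $\widehat T_j$ has range $w$, then $G_j$ has range $w+2\rho$. By (14) and Lemma 4, $\widehat T_{j+1}$ then has range $\frac14(3w+2\rho)+2q=w$. ∎

## 6 Implementation and proof of Theorem 1

*Eigenvalues.* By (12) and (15), $\widehat R_0\simeq R+H\widehat S_0^{-1}H^\top$. Adding $HU\Omega U^\top H^\top$ to both sides gives $\widehat R_M\simeq R+H\widehat S_M^{-1}H^\top$. Also $\widehat D\simeq D$.

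In case (a), Lemma 1 and Proposition 1 allow Theorem 2 to be applied with $\Delta\simeq1$ and $\delta\simeq(1+V)^{-1}$. Lemma 1 also bounds $V$. In case (b), Proposition 2 allows $\Delta\simeq\delta\simeq1$.

*Iterations.* Suppose the eigenvalues lie in two intervals $[-e_1,-e_2]$ and $[e_3,e_4]$ of equal length, with all $e_i>0$. By [8, Theorem 4.14], $2l$ MINRES steps multiply the $\mathcal P_D^{-1}$-norm of the residual by at most
$$
2\Big(\frac{\sqrt{e_1e_4}-\sqrt{e_2e_3}}{\sqrt{e_1e_4}+\sqrt{e_2e_3}}\Big)^l .
$$
Extending the shorter of our intervals outwards gives the stated counts.

*Cost of $\widehat R_0$.* The Appendix states the algorithm. By (14), its vectors satisfy $f_j=\Phi_j^\top A_{j-1}f$. Downward induction, again with (14), gives $A_Jf=A_{j-1}(f-\Phi_jv_j)$. The case $j=1$ shows that the output is $\widehat R_0^{-1}f$.

By Lemma 4, a matrix of range $O(1)$ at level $j$ has $O(sN/n_j)$ rows, each with $O(\min\{n_j,N\})$ non-zero entries. One application therefore costs
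$$
O\Big(\sum_j\frac{sN}{n_j}\min\{n_j,N\}\Big)=O(sN\log N).
$$
The set-up uses $O(1)$ products of such matrices at each level, and costs
$$
O\Big(\sum_j\frac{sN}{n_j}\min\{n_j,N\}^2\Big)=O(sN^2).
$$
In both phases each of the $J=O(\log s)$ levels takes $O(\log N)$ parallel steps.

*Remaining blocks.* The matrix $\widehat D^{-1}$ is applied by fast Fourier transforms in $O(sN\log s)$ operations. The refinement relations in the proof of Lemma 4 apply $\widehat S_0^{-1}$ in $O(sN)$ operations. For case (b), put $U_H=HU$. Then
$$
\widehat R_M^{-1}=A_J-A_JU_H\big[(I+\Omega U_H^\top A_JU_H)^{-1}\Omega\big]U_H^\top A_J .
$$
The bracketed matrix has order $O(N)$ and is precomputed with $O(N)$ applications of $A_J$. Products with it and with $\Omega$ cost $O(N^2)=O(sN)$. Products with $U$ and $U^\top$ cost $O(sN\log N)$. Apart from the applications of $A_J$, each of these operations takes $O(\log s)$ parallel steps. ∎

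**Remark.** The choice $n_j=4^{dj}$ is what makes the application cost near-linear. Grouping by spatial scale alone would put all $N+1$ times into each dense block, at a cost of order $sN^2$ per application. Our operation counts are those of nested dissection [11] on a planar $s\times N$ grid, but they hold in every dimension $d$.

## 7 Application to parabolic equations

Write $\langle u,v\rangle_\sigma=u^\top\Lambda^\sigma v$, and let $\|\cdot\|_\sigma$ be the corresponding discrete Sobolev norm.

**Proposition 4.** *Let $M_i$ be the solution operator of $\dot u=-\mathcal L(t)u$ over a subwindow of length $\tau\le1$. Suppose that there are $\alpha_0,\beta_0>0$ and $g_0\ge0$ such that, for $\sigma\in\{\sigma_Q,\sigma_Q+\mu\}$ and all $t$ and $u$,*
$$
\|\mathcal Lu\|_{\sigma-\mu}\le\beta_0\|u\|_{\sigma+\mu},\qquad\langle\mathcal Lu,u\rangle_\sigma\ge\alpha_0\|u\|^2_{\sigma+\mu}-g_0\|u\|_\sigma^2. \tag{16}
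$$
*Then (3) holds with $g=e^{2g_0}-1$, and with $\alpha,\beta$ depending only on $\alpha_0,\beta_0,g_0$.*

*Proof.* The energy estimate gives
$$
\|u(\tau)\|_\sigma^2\le e^{2g_0\tau}\|u(0)\|_\sigma^2-2\alpha_0\int_0^\tau\|u\|_{\sigma+\mu}^2\,dt .
$$
For a scalar function $f$ and $\lambda>0$, averaging over $[0,\min\{\tau,1/\lambda\}]$ shows that
$$
\min\{1,\tau\lambda\}|f(0)|^2\le2\int_0^\tau\big(\lambda|f|^2+\lambda^{-1}|\dot f|^2\big)dt.$$
Apply this to each Fourier mode, with $\lambda$ the eigenvalue of $\Lambda^\mu$, and use (16). With $\alpha=\alpha_0/(1+\beta_0^2)$ we obtain
$$
\|M_iu\|_\sigma^2\le(1+g\tau)\|u\|_\sigma^2-\alpha\langle\Gamma u,u\rangle_\sigma. \tag{17}
$$
Now $|u|_1^2$ is the minimum of $\tau\|u'\|^2_{\sigma_Q+\mu}+\|u''\|^2_{\sigma_Q}$ over all splittings $u=u'+u''$, and it is attained at $u''=\Gamma u$. Applying (17) to these two parts gives the second inequality in (3).

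For the first inequality, note that $\|u''\|_{\sigma_Q}=\tau\|u'\|_{\sigma_Q+2\mu}=|u|_2$. So (17) gives $|u''-M_iu''|_0\le c|u|_2$. Let $u'+z(t)$ be the solution started from $u'$. Then $\dot z+\mathcal Lz=-\mathcal Lu'$ and $z(0)=0$. The energy estimate with $\sigma=\sigma_Q+\mu$ yields
$$
\int_0^\tau\|z\|^2_{\sigma_Q+2\mu}\,dt\le c\tau\|u'\|^2_{\sigma_Q+2\mu}.
$$
Hence $|z(\tau)|_0\le\beta_0\int_0^\tau\|u'+z\|_{\sigma_Q+2\mu}\,dt\le c|u|_2$. ∎

For example, take $\mu=1$ and
$$
\mathcal L=\sum_{l=1}^d\big(\nabla_l^\top\mathsf a\,\nabla_l+\mathsf b_l\nabla_l\big)+\mathsf c,
$$
where the $\nabla_l$ are forward difference quotients. Let the coefficients be smooth in space, uniformly in time, with $\mathsf a\ge\mathsf a_0>0$.

Expanding a smooth coefficient in its Fourier series shows that multiplication by it is bounded in each $\|\cdot\|_\sigma$. It also shows that its commutator with $\Lambda^{\sigma/2}$ is bounded from $\|\cdot\|_{\sigma-1}$ to $\|\cdot\|_0$. Both bounds are uniform in $h$. They give the first part of (16), and
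$$
\langle\mathcal Lu,u\rangle_\sigma\ge\mathsf a_0\|u\|_{\sigma+1}^2-c\|u\|_\sigma\|u\|_{\sigma+1},
$$
which gives the second. Thus (3) holds for these advection–diffusion–reaction models, stable or not. They include the viscous Burgers equation linearised about a uniformly smooth trajectory.

## 8 Conclusions

We have constructed time-parallel preconditioners for the saddle point formulation of weak-constraint 4D-Var. Under Assumptions 1 and 2, and for $N\le s$:

- The innovation covariance of the whole window can be preconditioned at near-linear cost per application, for arbitrary positions and variances of direct, spatially correlated observations.
- For dissipative models, or windows of bounded duration, MINRES needs a bounded number of parallel rounds of model evaluations per digit. The set-up is also parallel.
- For unstable models on long windows, the iteration bound grows at most like $\sqrt{1+V}$. If $\mu>0$ and the subwindows are short, sequentially precomputed singular vectors remove this dependence.

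The constants given by our proofs are large. They depend on the diffusivity, and on the size of the domain relative to the correlation lengths of $B$ and $Q_i$. We have not analysed rounding errors or carried out experiments, so practical values of $\rho$ remain to be found. The results do not cover boundaries, non-local observation operators, hyperbolic models or the strong-constraint limit.

## Appendix: Set-up and application of $\widehat R_0^{-1}$

**Set-up.**

1. Form $C_0$, $\Phi_1$, the matrices $P_j$, and $\widehat T_1=\Phi_1^\top C_0^{-1}\Phi_1$.
2. For $j=1,\dots,J$, compute $K_j=\operatorname{loc}_j(\mathsf p(I+\widehat T_j))$ and $G_j=2K_j-K_j(I+\widehat T_j)K_j$. If $j<J$, compute $\widehat T_{j+1}$ from (14).

**Application to a vector $f$.**

1. Set $f_1=\Phi_1^\top C_0^{-1}f$.
2. For $j=1,\dots,J-1$, set $f_{j+1}=P_j^\top(I-\widehat T_jG_j)f_j$.
3. Set $v_J=G_Jf_J$. For $j=J-1,\dots,1$, set $v_j=G_jf_j+(I-G_j\widehat T_j)P_jv_{j+1}$.
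4. Return $C_0^{-1}(f-\Phi_1v_1)$.
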